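# The number of dual states for law-invariant risk measures in multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual SDDP handles nested risk measures by adding one scalar to the dual state. We ask how many scalars are needed when the objective is a law-invariant risk measure of the total cost. For every convex risk measure of this kind, we build a dual Bellman recursion that gives an upper bound with error at most $\varepsilon$ times the cost range. On a binary tree with a long horizon $T$, it adds $O(\varepsilon^{-2}\log^3T)$ states, and we show that $\Omega(\varepsilon^{-2}\log^2T)$ can be necessary for any convex decomposition. For spectral risk measures, $\lceil1/\varepsilon\rceil$ states suffice on every tree, and mixtures of AV@R have the least possible error up to a factor of two.

**Keywords.** Stochastic programming, Dynamic programming, Risk measures, Duality, Approximate rank

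**AMS subject classification.** 90C15, 90C39, 91G70, 41A46

## 1 Introduction

Stochastic Dual Dynamic Programming (SDDP) [PP91] solves multistage programs by approximating their value functions with cuts. The classical bounds on its number of iterations grow exponentially with the dimension of the state [Lan22]. It therefore matters how many state variables a model of risk aversion adds.

Nested risk measures are cheap in this respect. Extending the risk-neutral method of [LCC+20], da Costa and Leclère [dCL23] showed that the dual of a nested problem has a Bellman recursion in the state $(\pi,\gamma)$. Here $\pi$ prices the physical state, and the single scalar $\gamma$, a risk-adjusted probability, carries the risk measure. However, a nested risk measure is rarely a function of the distribution of the total cost [KS09]. If that distribution is what matters, one has to solve a different problem.

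Specifically, let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_T$ be independent noises with finite supports, where $\boldsymbol\omega_t$ determines the data of stage $t$. We consider the problem

$$
\begin{aligned}
v(\rho)=\min_{\boldsymbol x,\boldsymbol y}\quad&\rho\Big(\sum_{t=1}^T\boldsymbol c_t^\top\boldsymbol y_t\Big)\\
\text{s.t.}\quad&\boldsymbol A_t\boldsymbol x_t+\boldsymbol B_t\boldsymbol x_{t-1}+\boldsymbol W_t\boldsymbol y_t=\boldsymbol d_t,\\
&0\le\boldsymbol x_t\le\bar x_t,\qquad0\le\boldsymbol y_t\le\bar y_t,
\end{aligned}\tag{1}
$$

over non-anticipative decisions, with $x_0$ given, and we assume that it is feasible. The *law-invariant convex risk measure* $\rho$ is defined on the bounded random variables of an atomless standard probability space. It is convex and monotone, depends only on the law of its argument, and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. Since the controls are bounded, we shift and rescale so that the total cost lies in $[0,1]$. Rescaling preserves this class of risk measures.

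Our question is the following. *How many scalars must replace $\gamma$ for the dual recursion to solve Problem (1) within $\varepsilon$?*

Several constructions are known. For AV@R one extra state is enough, either in the primal [BO11] or in the dual [PP16]. Guigues and Römisch [GR12] treat piecewise constant spectra, with one auxiliary variable per jump. For a general spectrum, Bäuerle and Glauner [BG21] use an outer minimization over a function. The decomposition of Pflug and Pichler [PP16] covers law-invariant coherent measures by changing the conditional risk measure along each scenario. Such dual decompositions can fail for optimization in finite Markov decision processes [HDGP23], but Problem (1) is convex and this difficulty does not arise.

Less is known about lower bounds. The theorem of Kupper and Schachermayer [KS09] concerns exact time consistency. Frongillo and Kash [FK21] count the parameters needed to elicit a spectral risk measure exactly, which is a related static question. We know of no published lower bound for approximate recursions with several states, and of no general construction whose number of states is polylogarithmic in the horizon.

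**Contributions.** We

i) extend the recursion of [dCL23] to any convex decomposition of a risk measure along the scenario tree (Section 2);

ii) show that the worst-case number of states is governed by the approximate rank of the triangular matrix of ones, and determine it for long horizons up to one factor $\log T$ (Theorem 8);

iii) show that a fixed risk measure needs a number of states that is bounded over all trees, but can grow arbitrarily fast as $\varepsilon\to0$ (Theorem 10); and

iv) find the best error with $k$ states for each spectral risk measure, up to a factor of two (Theorem 11).

We write $[N]=\{1,\dots,N\}$, and $a\lesssim b$ when $a$ is at most an absolute constant times $b$. A *cost* is a random variable with finitely many values, all in $[0,1]$.

## 2 Time decomposition of a risk measure of the total cost

Let $\mathcal T$ be the scenario tree, with root $n_0$ and set of leaves $\mathcal L$. A node $n$ has probability $P_n>0$ and children $m\in C_n$, reached with probabilities $p_m=P_m/P_n$. We set $p_{\min}=\min_{\ell\in\mathcal L}P_\ell$, and denote by $\mathcal B_T$ the tree of $T$ fair coin tosses.

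### 2.1 Mixtures of AV@R

We begin with a known case that suggests the general definition. Let

$$
\rho=\beta_0\,\mathbb E+\sum_{i=1}^k\beta_i\operatorname{AV@R}_{\alpha_i},\tag{2}
$$

where $\beta$ is a probability vector and $\operatorname{AV@R}_\alpha$ is the mean over the worst fraction $\alpha$ of outcomes. Then $\rho(X)$ is the maximum of $\mathbb E[\gamma X]$ over the densities

$$
\gamma=\beta_0+\sum_iz^i,\qquad0\le z^i\le\beta_i/\alpha_i,\qquad\mathbb E[z^i]=\beta_i .
$$

Let $z_n^i$ be the conditional expectation of $z^i$ at node $n$. The constraints become bounds at the leaves, the equations $z_n^i=\sum_{m\in C_n}p_mz_m^i$, and an initial condition at the root. Each involves only one node and its children. The $k$ numbers $(\gamma_n,z_n^2,\dots,z_n^k)$ determine all the $z_n^i$, so they form a state.

### 2.2 General decompositions

We now allow arbitrary convex constraints and penalties between a node and its children.

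**Definition 1.** A *decomposition of order $k\ge1$* on $\mathcal T$ is a family of convex functions

$$
a_n:\mathbb R^k\times(\mathbb R^k)^{C_n}\to(-\infty,+\infty],\qquad n\in\mathcal T .
$$

Consider states $s_n\in\mathbb R^k$, with first coordinates $\gamma_n$. They are *admissible* if $\gamma_{n_0}=1$, all $\gamma_n\ge0$, $\gamma_n=\sum_{m\in C_n}p_m\gamma_m$ for $n\notin\mathcal L$, and all the $a_n$ are finite. The decomposition defines

$$
\tilde\rho(X)=\sup_{s\text{ admissible}}\Big\{\sum_{\ell\in\mathcal L}P_\ell\gamma_\ell X_\ell-\sum_{n\in\mathcal T}P_n\,a_n\big(s_n,(s_m)_{m\in C_n}\big)\Big\}.\tag{3}
$$

It has *error $\varepsilon$* for $\rho$ if $\rho(X)\le\tilde\rho(X)\le\rho(X)+\varepsilon$ for all $X\in[0,1]^{\mathcal L}$. We denote by $K(\rho,\mathcal T,\varepsilon)$ the least order of such a decomposition, and set $K(\rho,\varepsilon)=\sup_{\mathcal T}K(\rho,\mathcal T,\varepsilon)$.

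The nested risk measures of [dCL23] have order one: $a_n$ is the indicator of $(p_m\gamma_m)_{m\in C_n}\in\gamma_n\mathcal Q$, where $\mathcal Q$ is the one-step set of probabilities.

The functions $a_n$ may depend on the node, the tree and $\rho$, but not on the cost $X$. Variables local to a node are free, since they can be minimized out. A parameter chosen at the root and used later counts as a state, because the value functions depend on it.

### 2.3 The dual recursion

Write $u_+$ and $u_-$ for the positive and negative parts of a vector. At the leaves, set $D_\ell(\pi,s)=-\bar x_\ell^\top\pi_+-a_\ell(s)$. At the other nodes, set

$$
\begin{aligned}
D_n(\pi,s_n)=\sup_{\lambda_m,s_m}\ &-a_n\big(s_n,(s_m)\big)-\bar x_n^\top\Big(\pi-\sum_{m\in C_n}p_mB_m^\top\lambda_m\Big)_+\\
&+\sum_{m\in C_n}p_m\Big[D_m(-A_m^\top\lambda_m,s_m)-d_m^\top\lambda_m-\bar y_m^\top(\gamma_mc_m+W_m^\top\lambda_m)_-\Big]\\
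\text{s.t.}\ &\ \gamma_m\ge0,\qquad\textstyle\sum_{m\in C_n}p_m\gamma_m=\gamma_n .
\end{aligned}\tag{4}
$$

At the root, we replace the second term by $x_0^\top\sum_mp_mB_m^\top\lambda_m$, and also maximize over $s_{n_0}$ with $\gamma_{n_0}=1$. Choices with no admissible continuation have value $-\infty$.

**Proposition 2.** *The value of (4) at the root is $v(\tilde\rho)$. If the decomposition has error $\varepsilon$, this value lies in $[v(\rho),v(\rho)+\varepsilon]$.*

*Proof.* For admissible states and $X$ equal to the total cost, the first sum in (3) is $\sum_{m\ne n_0}P_m\gamma_mc_m^\top y_m$. The objective of (3) is thus affine in the decisions, which range over a compact polytope, and concave in $s$. By the minimax theorem [Fan53], we may exchange the minimum and the supremum.

For fixed $s$, apply linear programming duality with multiplier $P_m\lambda_m$ for the dynamics at node $m$. With $\pi_n=-A_n^\top\lambda_n$, the coefficient of $x_n$ is $P_n(\sum_mp_mB_m^\top\lambda_m-\pi_n)$. The coefficient of $y_m$ is $P_m(\gamma_mc_m+W_m^\top\lambda_m)$. Minimizing over the boxes gives the positive and negative parts in (4), and maximizing one subtree at a time gives the recursion. The last claim follows from Definition 1. ∎

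The functions $D_n$ are concave. In all our constructions $a_n$ depends only on the depth of $n$, and then so does $D_n$. Cuts can therefore be shared within a stage, and they yield deterministic upper bounds on $v(\rho)$.

## 3 Exchanging subtrees and approximate rank

### 3.1 An exchange inequality

A subtree interacts with the rest of the tree through $k$ numbers only. The next lemma expresses this restriction in terms of $\rho$. It is a convex version of the cut-and-paste argument of communication complexity [KN97].

Fix a node $v\ne n_0$, and let $I$ be the set of leaves below it. Let $X\diamond X'$ be the cost equal to $X$ on $I$ and to $X'$ elsewhere. Given costs $X^1,\dots,X^N$ and a probability vector $\mu$, write $X^\mu=\sum_i\mu_iX^i$.

**Lemma 3.** *Suppose that $\rho$ has a decomposition of order $k$ and error $\varepsilon$ on $\mathcal T$. Let $\varepsilon'>\varepsilon$, and let $X^1,\dots,X^N$ be costs on $\mathcal T$. Then there are $u^1,\dots,u^N\in\mathbb R^k$ such that*

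$$
\rho(X^\mu\diamond X^\nu)+\rho(X^\nu\diamond X^\mu)\le\sum_i(\mu_i+\nu_i)\,\rho(X^i)+2\varepsilon'\tag{5}
$$

*for all probability vectors $\mu,\nu$ with $\sum_i\mu_iu^i=\sum_i\nu_iu^i$.*

*Proof.* Let $\eta=\varepsilon'-\varepsilon$. The affine functions of $X$ in (3) are 1-Lipschitz for the sup norm. Using a finite net of $[0,1]^{\mathcal L}$, we can thus choose finitely many admissible families $s^j$ such that, for every cost, one of them is $\eta$-optimal in (3).

Split the objective of $s^j$ as $F_j(X)+G_j(X)$, where $F_j$ collects the terms indexed by $v$ and its descendants. Then $F_j$ depends only on the values of $X$ on $I$, and $G_j$ only on the others. For $u\in\mathbb R^k$, define the jointly convex functions

$$
F(X,u)=\max_j\{F_j(X)-u^\top s_v^j\},\qquad G(X,u)=\max_j\{G_j(X)+u^\top s_v^j\}.
$$

We claim that, for every cost $X$,

$$
\rho(X)-\eta\le\min_u\{F(X,u)+G(X,u)\}\le\rho(X)+\varepsilon .\tag{6}
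$$

The first inequality follows by taking the same $\eta$-optimal index in both maxima. By linear programming duality, the minimum is attained and equals

$$
\max\Big\{\sum_j\theta_jF_j(X)+\sum_j\theta_j'G_j(X)\ :\ \sum_j\theta_js_v^j=\sum_j\theta_j's_v^j\Big\},
$$

where $\theta,\theta'$ are probability vectors. Given such a pair, use the states $\sum_j\theta_js^j$ in the subtree of $v$ and $\sum_j\theta_j's^j$ elsewhere. They agree at $v$, so by convexity they form an admissible family whose objective is at least the displayed sum. The minimum is therefore at most $\tilde\rho(X)$, which proves (6).

Let $u^i$ be a minimizer in (6) for $X^i$, and let $u=\sum_i\mu_iu^i=\sum_i\nu_iu^i$. Then

$$
\rho(X^\mu\diamond X^\nu)-\eta\le F(X^\mu,u)+G(X^\nu,u)\le\sum_i\mu_iF(X^i,u^i)+\sum_i\nu_iG(X^i,u^i).
$$

Adding the same inequality with $\mu$ and $\nu$ interchanged gives (5). ∎

**Remark 4.** The last step uses only (6) and joint convexity. Our lower bounds thus also hold for primal reformulations in which the risk is the minimum of a sum of two convex terms, one for the subtree and one for its complement, sharing $k$ auxiliary variables.

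### 3.2 The triangular matrix

Let $S$ be the $N\times N$ matrix with $S_{ij}=1$ if $i\le j$ and $S_{ij}=0$ otherwise. Let $r(N,\eta)$ be the least rank of a real matrix whose entries are all within $\eta$ of those of $S$.

**Lemma 5.** *For $0<\eta<1$, we have $r(N,\eta)\lesssim\eta^{-2}\ln^3(2N)$. If $\eta\le1/4$ and $\eta^2N\ge1$, then $r(N,\eta)\gtrsim\eta^{-2}\ln^2(\eta^2N)$.*

For fixed $\eta$ these orders are known: see [KMR18], and [ALSV13] for approximate rank in general. Since we need the dependence on $\eta$, Appendix A gives a proof by standard methods.

## 4 Law-invariant risk measures

A *distortion* is a concave nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It may jump at $0$. For a cost $X$, set

$$
\rho_g(X)=\int_0^1g\big(\mathbb P[X>x]\big)\,dx .
$$

The distortion $\min(p/\alpha,1)$ gives $\operatorname{AV@R}_\alpha$. By Kusuoka's representation in its convex form [Kus01, FR05, JST06], every law-invariant convex risk measure satisfies, on costs,

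$$
\rho(X)=\sup_g\{\rho_g(X)-\varphi(g)\},\qquad\text{where}\quad\varphi(g)=\sup_{Y\text{ cost}}\{\rho_g(Y)-\rho(Y)\}.\tag{7}
$$

The penalty $\varphi$ takes values in $[0,1]$. It is convex, and lower semicontinuous for pointwise convergence.

### 4.1 A decomposition with few states

To use (7), the recursion must certify that a density gives mass at most about $g(p)$ to every event of probability $p$. A threshold and an expected excess do this for one value of $p$. A geometric grid of such values has about $\varepsilon^{-1}\ln(1/p_{\min})$ points, a number that grows linearly with the horizon. We compress these certificates by using their monotonicity in $p$.

Fix $0<\varepsilon<1$ and set

$$
\eta=\frac\varepsilon7,\qquad M=1+\Big\lceil\frac{\ln(1/p_{\min})}{\ln(1+\eta)}\Big\rceil,\qquad q_j=(1+\eta)^{j-M}\quad(j\in[M]).
$$

Thus $q_1\le p_{\min}$ and $q_M=1$. Let $\mathcal E\subset\mathbb R^M$ be spanned by the constants and by the rows of a matrix attaining $r(M,\eta)$.

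A nondecreasing $f:[M]\to[0,b]$ is a nonnegative combination of the rows of $S$ with total weight at most $b$. It is therefore within $b\eta$ of $\mathcal E$ in the sup norm. Shifting by constants gives $f^\downarrow,f^\uparrow\in\mathcal E$ with

$$
f-2b\eta\le f^\downarrow\le f\le f^\uparrow\le f+2b\eta .\tag{8}
$$

Our state is $s_n=(\gamma_n,\kappa_n,w_n)\in\mathbb R\times\mathcal E\times\mathcal E$. At each node that is not a leaf, we impose

$$
\kappa_m=\kappa_n\quad(m\in C_n),\qquad w_n=\sum_{m\in C_n}p_mw_m ,\tag{9}
$$

and we write $\kappa$ for the common value of the $\kappa_n$. At each leaf, we impose

$$
\kappa\ge0,\qquad w_\ell\ge0,\qquad\gamma_\ell\le\frac{\kappa(j)}{q_j}+w_\ell(j)\quad(j\in[M]).\tag{10}
$$

At the root, we add the convex penalty

$$
\inf_g\big\{\varphi(g)\ :\ \kappa(j)+w_{n_0}(j)\le g(q_j)+6\eta\ \text{ for all }j\in[M]\big\}.\tag{11}
$$

**Proposition 6.** *The decomposition (9)–(11) has error $\varepsilon$. Hence*

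$$
K(\rho,\mathcal T,\varepsilon)\le2\,r(M,\varepsilon/7)+3 .
$$

*Proof.* The order is $1+2\dim\mathcal E\le2r(M,\eta)+3$.

*Step 1: $\tilde\rho\le\rho+\varepsilon$.* Take admissible states and a distortion $g$ feasible in (11). For a nonempty event $U\subset\mathcal L$, let $j$ be the first index with $\mathbb P[U]\le q_j$. Since $q_1\le p_{\min}$, we have $q_j\le(1+\eta)\mathbb P[U]$, and concavity gives

$$
g(q_j)\le g(\mathbb P[U])+\eta .\tag{12}
$$

By (9)–(12),

$$
\mathbb E[\gamma\mathbf 1_U]\le\kappa(j)+w_{n_0}(j)\le g(\mathbb P[U])+7\eta .
$$

Take $U=\{X>x\}$ and integrate over $x\in[0,1]$. This gives $\mathbb E[\gamma X]-\varphi(g)\le\rho(X)+7\eta$. It remains to take the supremum over $g$ and the states.

*Step 2: $\tilde\rho\ge\rho$.* Fix a cost $X$ and a distortion $g$. List the leaves as $\ell_1,\ell_2,\dots$ by nonincreasing $X$. Let $Q_i$ be the total probability of the first $i$ leaves, and set

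$$
\gamma_{\ell_i}=\frac{g(Q_i)-g(Q_{i-1})}{Q_i-Q_{i-1}} .
$$

This is a density, it is nonincreasing in $i$, and $\mathbb E[\gamma X]=\rho_g(X)$.

For $j\in[M]$, let $i$ satisfy $Q_{i-1}<q_j\le Q_i$, and define

$$
\tau(j)=\gamma_{\ell_i},\qquad f_\ell(j)=(\gamma_\ell-\tau(j))_+,\qquad f=\sum_\ell P_\ell f_\ell,\qquad h(j)=q_j\tau(j)+f(j).
$$

Then $h(j)=g(Q_{i-1})+(q_j-Q_{i-1})\gamma_{\ell_i}$ is the value at $q_j$ of the piecewise linear interpolant of $g$ at the points $Q_i$. In particular, $h(j)\le g(q_j)$.

The functions $f_\ell$, $f$ and $h$ are nondecreasing, with values in $[0,\gamma_\ell]$, $[0,1]$ and $[0,1]$ respectively. Using (8), set

$$
w_\ell=f_\ell^\uparrow,\qquad\kappa=h^\uparrow-f^\downarrow,
$$

and define $\gamma_n$ and $w_n$ at the other nodes by conditional expectation.

We have $w_\ell\ge f_\ell\ge0$ and $\kappa(j)\ge q_j\tau(j)\ge0$. Since $\gamma_\ell\le\tau(j)+f_\ell(j)$, the constraints (10) hold. Finally, as $\mathbb E[\gamma]=1$,

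$$
\kappa+w_{n_0}\le(h-f+4\eta)+(f+2\eta)=h+6\eta .
$$

So $g$ is feasible in (11), and $\tilde\rho(X)\ge\rho_g(X)-\varphi(g)$. We conclude by (7). ∎

The risk measure appears only at the root. The value functions of all later stages, and hence their cuts, are the same for every law-invariant convex risk measure. If $\rho$ is a maximum of finitely many $\rho_g$, the proof also works with $\varphi$ replaced by the indicator of the convex hull of these distortions. The whole recursion is then linear.

### 4.2 A risk measure that needs many states

We now show that the matrix $S$ cannot be avoided. For integers $N,b\ge1$ and $\theta=2^{-b}$, consider

$$
\rho^\star=\max_{j\in[N]}\ \frac12\Big(\operatorname{AV@R}_{\theta^j}+\operatorname{AV@R}_{\theta^{2N+1-j}}\Big).\tag{13}
$$

This risk measure is coherent and law-invariant, and it is polyhedral on every tree. Its two levels move in opposite directions as $j$ increases. We use this to make it compare the rarity of a loss in one half of the tree with that of a loss in the other half.

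**Proposition 7.** *If $\theta<\varepsilon$ and $T\ge b(2N+1)$, then*

$$
K(\rho^\star,\mathcal B_T,\varepsilon)\ge r(N,8\varepsilon)-1 .
$$

*Proof.* Let $v$ be a child of the root, so that $\mathbb P[I]=1/2$. Choose events $U_1\supset\dots\supset U_N$ inside $I$ and $V_1\subset\dots\subset V_{N+1}$ outside $I$, with

$$
\mathbb P[U_i]=\theta^i,\qquad\mathbb P[V_i]=\theta^{2N+2-i}.
$$

For $i\in[N]$, define the cost $X^i=\frac12(\mathbf 1_{U_i}+\mathbf 1_{V_{N+1}}+\mathbf 1_{V_i})$.

*Step 1: the risk of $X^i$.* Recall that $\operatorname{AV@R}_\alpha(\mathbf 1_U)=\min(\mathbb P[U]/\alpha,1)$. Subadditivity gives

$$
\operatorname{AV@R}_{\theta^j}(X^i)\le\tfrac12(S_{ij}+3\theta).
$$

Since $X^i\le\frac12(1+\mathbf 1_{V_i})$, we also have

$$
\operatorname{AV@R}_{\theta^{2N+1-j}}(X^i)\le\tfrac12(2-S_{ij}+\theta).
$$

The terms $S_{ij}$ cancel in the sum, so

$$
\rho^\star(X^i)\le\tfrac12+\theta .\tag{14}
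$$

*Step 2: the risk after an exchange.* The cost $X^\mu\diamond X^\nu$ is at least $\frac12\sum_{i\le j}\mu_i$ on $U_j$. It is at least $\frac12(1+\sum_{i>j}\nu_i)$ on $V_{j+1}$. The probabilities of these two events are exactly the two levels of index $j$ in (13). Therefore

$$
\rho^\star(X^\mu\diamond X^\nu)\ge\frac12+\frac14\sum_{i\le j}(\mu_i-\nu_i)\qquad(j\in[N]).
$$

For $j=N$ the right-hand side is $1/2$. The same bounds hold with $\mu$ and $\nu$ interchanged, and so

$$
\rho^\star(X^\mu\diamond X^\nu)+\rho^\star(X^\nu\diamond X^\mu)\ge1+\tfrac14\big\|S^\top(\mu-\nu)\big\|_\infty .\tag{15}
$$

*Step 3: a matrix of low rank.* Take a decomposition of order $k$ and error $\varepsilon$, and apply Lemma 3 with $\varepsilon'=2\varepsilon-\theta$. Let $\mathcal F\subset\mathbb R^N$ be spanned by the constants and by the $k$ coordinate functions of $i\mapsto u^i$.

Let $z\perp\mathcal F$ with $\|z\|_1=2$. Then $\mu=z_+$ and $\nu=z_-$ are probability vectors to which (5) applies. Together with (14) and (15), this gives

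$$
\|S^\top z\|_\infty\le8(\theta+\varepsilon')=8\varepsilon\|z\|_1 .
$$

The distance in sup norm from a vector $y$ to $\mathcal F$ is $\max\{z^\top y:z\perp\mathcal F,\ \|z\|_1\le1\}$. Each column of $S$ is thus within $8\varepsilon$ of $\mathcal F$. Hence $r(N,8\varepsilon)\le\dim\mathcal F\le k+1$. ∎

### 4.3 The worst-case number of states

Propositions 6 and 7 bound the number of states on both sides by the same function $r$. Lemma 5 turns them into our main result.

**Theorem 8.**

*(a) For every law-invariant convex risk measure $\rho$, every tree $\mathcal T$ and every $0<\varepsilon<1$,*

$$
K(\rho,\mathcal T,\varepsilon)\lesssim\frac1{\varepsilon^2}\ln^3\Big(2+\frac{\ln(1/p_{\min})}{\varepsilon}\Big).
$$

*(b) For $0<\varepsilon\le1/32$ and $T\ge\varepsilon^{-3}$,*

$$
\frac{\ln^2T}{\varepsilon^2}\ \lesssim\ \max_\rho K(\rho,\mathcal B_T,\varepsilon)\ \lesssim\ \frac{\ln^3T}{\varepsilon^2},
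$$

*where the maximum is over law-invariant convex risk measures. The lower bound holds for a coherent polyhedral one.*

*Proof.* In Proposition 6 we have $M\le2+14\varepsilon^{-1}\ln(1/p_{\min})$, so Lemma 5 gives (a). Taking $p_{\min}=2^{-T}$ gives the upper bound in (b).

For the lower bound, take $b=\lfloor\log_2(1/\varepsilon)\rfloor+1$ and $N=\lfloor(T/b-1)/2\rfloor$. These satisfy the hypotheses of Proposition 7. Since $T\ge\varepsilon^{-3}\ge2^{15}$, we have $b\le2T^{1/6}$ and $N\ge T/(4b)\ge T^{5/6}/8$. Thus $(8\varepsilon)^2N\ge T^{1/6}$, and Lemma 5 gives $K(\rho^\star,\mathcal B_T,\varepsilon)+1\gtrsim\varepsilon^{-2}\ln^2T$. We conclude because $K\ge1$. ∎

**Remark 9.** One factor $\ln T$ remains undetermined. By Propositions 6 and 7, it is the same as the gap in Lemma 5, which to our knowledge is open. The two propositions do not match for horizons much shorter than $\varepsilon^{-2}$. Also, Theorem 8 counts states only, and does not bound the running time of SDDP on (4).

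### 4.4 A fixed risk measure

The hard risk measure in Theorem 8 depends on the horizon. The next result shows that it has to, and describes what remains of the obstruction when $\rho$ is fixed.

**Theorem 10.**

*(a) For every law-invariant convex risk measure $\rho$ and every $\varepsilon>0$, we have $K(\rho,\varepsilon)<\infty$.*

*(b) For every nonincreasing $\Phi:(0,1]\to\mathbb N$, there is a law-invariant coherent risk measure $\rho$ with $K(\rho,\varepsilon)\ge\Phi(\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* (a) We may assume $\varepsilon<1$, and we set $\eta=\varepsilon/9$. The set of distortions is compact for pointwise convergence. We claim that

$$
\mathcal N(g)=\{g':\ g'\le g+\eta,\ \ \varphi(g')>\varphi(g)-\eta\}
$$

is a neighborhood of $g$. The second condition is open by lower semicontinuity. For the first, choose $0<t_1<\dots<t_m=1$ with $g(t_1)\le g(0+)+\eta/2$ and $g(t_{i+1})\le g(t_i)+\eta/2$. By monotonicity, the finitely many inequalities $g'(t_i)<g(t_i)+\eta/2$ imply $g'\le g+\eta$.

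Cover the distortions by finitely many sets $\mathcal N(g_i)$. By (7), on costs,

$$
\rho\le\max_i\{\rho_{g_i}-\varphi(g_i)\}+2\eta .
$$

Now repeat the construction of Section 4.1 with this $\eta$ and two changes. Restrict $g$ in (11) to the convex hull of the $g_i$. Choose $M$, independently of the tree, so that $g_i(q_1)\le g_i(0+)+\eta$ for all $i$.

The condition $q_1\le p_{\min}$ was used only for (12), which now also holds when $0<\mathbb P[U]\le q_1$. The proof of Proposition 6 gives $\rho-2\eta\le\tilde\rho\le\rho+7\eta$. Subtracting $2\eta$ from the root penalty gives error $\varepsilon$.

(b) Set $\theta=2^{-7}$ and $\beta_i=(1-\theta)\theta^{i-1}$ for $i\ge1$. By Lemma 5, choose $N_i$ with $r(N_i,1/4)>\Phi(\theta\beta_{i+1})$. Let $\rho_i$ be the risk measure (13) with $N=N_i$ and all levels multiplied by $\sigma_i$, a power of $1/2$.

On costs, each $\rho_l$ is at most a constant times the expectation. We can therefore choose the $\sigma_i$ successively so that

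$$
\mathbb E[X]\le\sigma_i\quad\Longrightarrow\quad\sum_{l<i}\beta_l\rho_l(X)\le\theta\beta_i .
$$

Let $\rho=\sum_i\beta_i\rho_i$, which is coherent and law-invariant.

Fix $i$. On a deep enough binary tree, take the costs in the proof of Proposition 7, with the probabilities of all events multiplied by $\sigma_i$. Then (14) and (15) hold for $\rho_i$. All the costs involved have mean at most $\sigma_i$, and $\sum_{l>i}\beta_l\le2\theta\beta_i$. On these costs, therefore,

$$
\rho_i\le\rho/\beta_i\le\rho_i+3\theta .
$$

Given a decomposition of $\rho$ of order $k$ and error $\theta\beta_i$, apply Lemma 3 with $\varepsilon'=2\theta\beta_i$. Step 3 of the proof of Proposition 7 now gives

$$
\|S^\top z\|_\infty\le8(\theta+3\theta+2\theta)=24\theta\|z\|_1\le\|z\|_1/4 .
$$

Hence $k\ge r(N_i,1/4)-1\ge\Phi(\theta\beta_{i+1})$. By monotonicity, $K(\rho,\varepsilon)\ge\Phi(\varepsilon)$ for $\theta\beta_{i+1}<\varepsilon\le\theta\beta_i$. These intervals cover $(0,\theta\beta_1]$. ∎

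## 5 Examples: spectral risk measures

A spectral risk measure is a single $\rho_g$ with $g$ continuous. For this class, Lemma 3 gives an answer for each risk measure separately. Let

$$
e_k(g)=\inf\{\varepsilon:\ K(\rho_g,\varepsilon)\le k\}
$$

be the best error that $k$ states achieve on all trees.

### 5.1 Optimality of mixtures of AV@R

For an interval $J\subset[0,1]$, let $\Delta(J)$ be the largest gap between $g$ and its chord over $J$, and let $\delta(J)$ be the gap at the midpoint. Concavity gives $\Delta(J)/2\le\delta(J)\le\Delta(J)$. Let $\Delta_k$ be the minimum of $\max_i\Delta(J_i)$ over the partitions of $[0,1]$ into $k+1$ intervals.

**Theorem 11.** *For every continuous distortion $g$ and every $k\ge1$,*

$$
\tfrac12\Delta_k\le e_k(g)\le\Delta_k\le\frac1{k+1}.
$$

*Moreover, $e_k(g)\ge\min_i\delta(J_i)$ for any $k+1$ intervals $J_i$ with disjoint interiors.*

*Proof.* Let $\hat g$ interpolate $g$ linearly on an optimal partition. It is a distortion with at most $k$ kinks, so $\rho_{\hat g}$ has the form (2). Then $\rho_{\hat g}+\Delta_k$ has order $k$ and error $\Delta_k$. A partition on which $g$ has equal increments shows that $\Delta_k\le1/(k+1)$.

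We next prove the last claim. List the intervals $J_i=[l_i,r_i]$ from left to right. By continuity, we may assume that their endpoints are dyadic. Take a deep enough binary tree, let $v$ be a child of the root, and order the leaves of each half. Let $U(p)$ consist of the first fraction $p$ of the leaves of both halves.

Given a decomposition of order $k$ and error $\varepsilon$, apply Lemma 3 to the costs $\mathbf 1_{U(l_i)}$ and $\mathbf 1_{U(r_i)}$. Call the resulting vectors $u_i^-$ and $u_i^+$. Their $k+1$ differences are linearly dependent, so

$$
\sum_iz_i(u_i^+-u_i^-)=0\qquad\text{for some }z\text{ with }\|z\|_1=1 .
$$

Let $\mu$ put mass $|z_i|$ on the cost for $r_i$ if $z_i>0$, and on the cost for $l_i$ otherwise. Let $\nu$ put the same mass on the other cost of each pair. Then (5) applies.

Both exchanged costs have the form $\sum_i|z_i|\mathbf 1_{E_i}$, with $U(l_i)\subset E_i\subset U(r_i)$ and $\mathbb P[E_i]=(l_i+r_i)/2$. The events $E_i$ are nested, so each of these costs has risk $\sum_i|z_i|\,g((l_i+r_i)/2)$. Inequality (5) becomes

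$$
\sum_i|z_i|\,\delta(J_i)\le\varepsilon' .
$$

Thus $\min_i\delta(J_i)\le\varepsilon'$ for every $\varepsilon'>\varepsilon$, which proves the claim.

Finally, let $0<d<\Delta_k$. Starting from $t_0=0$, let $t_i$ be the largest $t\le1$ with $\Delta([t_{i-1},t])\le d$. The definition of $\Delta_k$ forces $t_{k+1}<1$. By continuity, each of the first $k+1$ intervals has $\Delta=d$, and hence $\delta\ge d/2$. Letting $d\uparrow\Delta_k$ gives $e_k(g)\ge\Delta_k/2$. ∎

### 5.2 Three consequences

**Exact decompositions.** The risk measure $\rho_g$ has an exact decomposition of order $k$ on every tree if and only if $g$ is piecewise linear with at most $k$ kinks. So one state per jump of the spectrum, as in Section 2.1, cannot be improved.

**The Gini risk measure.** Let $g(p)=2p-p^2$, so that $\rho_g(X)$ is the expected maximum of two independent copies of $X$. Here $\delta(J)=\Delta(J)=|J|^2/4$, and the bounds coincide:

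$$
e_k(g)=\frac1{4(k+1)^2}.
$$

Equally spaced AV@R levels, with a constant added, are therefore exactly optimal among all convex decompositions.

**The worst spectral case.** Let $g(p)=\frac1{k+1}\sum_{i=1}^{k+1}\min(4^ip,1)$. The intervals $[4^{-i}/2,\,2\cdot4^{-i}]$ have disjoint interiors, and each has $\delta\ge1/(4(k+1))$. The worst case over spectral risk measures is thus $\Theta(1/\varepsilon)$ states, uniformly over trees. By Theorem 8, no such uniform bound holds for finite maxima of spectral risk measures.

## References

[ALSV13] N. Alon, T. Lee, A. Shraibman and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

[BG21] N. Bäuerle and A. Glauner. Minimizing spectral risk measures applied to Markov decision processes. *Math. Methods Oper. Res.* 94, 2021.

[BO11] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.* 74, 2011.

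[dCL23] B. F. P. da Costa and V. Leclère. Dual SDDP for risk-averse multistage stochastic programs. *Oper. Res. Lett.* 51, 2023. arXiv:2107.10930.

[Fan53] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[FK21] R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.

[FR05] M. Frittelli and E. Rosazza Gianin. Law invariant convex risk measures. *Adv. Math. Econ.* 7, 2005.

[GR12] V. Guigues and W. Römisch. SDDP for multistage stochastic linear programs based on spectral risk measures. *Oper. Res. Lett.* 40, 2012.

[HDGP23] J. L. Hau, E. Delage, M. Ghavamzadeh and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*, 2023.

[JL84] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[JST06] E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk measures have the Fatou property. *Adv. Math. Econ.* 9, 2006.

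[KMR18] B. S. Kashin, Yu. V. Malykhin and K. S. Ryutin. Kolmogorov width and approximate rank. *Proc. Steklov Inst. Math.* 303, 2018.

[KN97] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[KS09] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2, 2009.

[Kus01] S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.* 3, 2001.

[Lan22] G. Lan. Complexity of stochastic dual dynamic programming. *Math. Program.* 191, 2022.

[LCC+20] V. Leclère, P. Carpentier, J.-P. Chancelier, A. Lenoir and F. Pacaud. Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. *SIAM J. Optim.* 30, 2020.

[PP91] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.* 52, 1991.

[PP16] G. Ch. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Math. Oper. Res.* 41, 2016.

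[Zyg02] A. Zygmund. *Trigonometric Series*, third edition. Cambridge University Press, 2002.

## Appendix A. Approximate rank of the triangular matrix

We prove Lemma 5.

**Upper bound.** Let $L=\lceil\log_2N\rceil+1$, and index coordinates by the dyadic intervals of $[2^{L-1}]$. Let $\xi_i$ be the indicator vector of the intervals containing $i$. Write $[j]$ as a disjoint union of at most $L$ dyadic intervals, and let $\zeta_j$ be the indicator vector of that family. Then

$$
S_{ij}=\langle\xi_i,\zeta_j\rangle,\qquad\|\xi_i\|_2^2\le L,\qquad\|\zeta_j\|_2^2\le L .
$$

The Johnson–Lindenstrauss lemma [JL84] states that, for any $m\ge2$ vectors and $0<\sigma<1$, some linear map into dimension $O(\sigma^{-2}\ln m)$ preserves all their squared norms within a factor $1\pm\sigma$. Apply it to the $2N^2$ vectors $\xi_i\pm\zeta_j$, with $\sigma=\eta/L$. By polarization, each inner product changes by at most

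$$
\tfrac\sigma2\big(\|\xi_i\|_2^2+\|\zeta_j\|_2^2\big)\le\eta .
$$

The new inner products form a matrix of rank $O(\eta^{-2}\ln^3(2N))$.

**Lower bound.** Let $Y$ be within $\eta\le1/4$ of $S$ entrywise. Set $R=\lfloor\eta^2N\rfloor\ge1$ and $\mathcal I=\{R+1,\dots,N-R\}$, so that $|\mathcal I|\ge7N/8$. Apply a truncated discrete Hilbert transform to the rows of $Y$:

$$
H_{ij}=\sum_{t=1}^R\frac{Y_{i,j+t}-Y_{i,j-t}}{t},\qquad i,j\in\mathcal I .
$$

Then $\operatorname{rank}H\le\operatorname{rank}Y$. Since $Y_{i,i+t}-Y_{i,i-t}\ge1-2\eta\ge1/2$, we have

$$
H_{ii}\ge\tfrac12\ln(R+1)\ge\tfrac12\ln(\eta^2N).
$$

To bound the Euclidean norm of a row of $H$, split $Y=S+(Y-S)$.

- For fixed $i$ and $t$, the difference $S_{i,j+t}-S_{i,j-t}$ equals $1$ for at most $2t$ values of $j$ and vanishes otherwise. The contribution of $S$ thus has norm at most $\sum_{t\le R}\sqrt{2t}/t\le2\sqrt{2R}\lesssim\eta\sqrt N$.
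- A row of $Y-S$, extended by zero, has norm at most $\eta\sqrt N$. The transform is a convolution whose Fourier multiplier has modulus $2|\sum_{t\le R}\sin(t\vartheta)/t|$. These sums are bounded uniformly in $R$ and $\vartheta$ [Zyg02]. By Parseval's identity, this contribution also has norm $\lesssim\eta\sqrt N$.

Hence $\|H\|_F^2\lesssim|\mathcal I|\,\eta^2N$. The trace of a square matrix is at most the sum of its singular values, so the Cauchy–Schwarz inequality gives

$$
\operatorname{rank}H\ge\frac{(\operatorname{tr}H)^2}{\|H\|_F^2}\gtrsim\frac{|\mathcal I|\ln^2(\eta^2N)}{\eta^2N}\gtrsim\frac{\ln^2(\eta^2N)}{\eta^2}.\qquad∎
$$
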